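# Quantum matching machines with a large library of unknown templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching machine receives $N$ copies of an unknown pure feature state and $K$ copies of each of $M$ unknown pure templates, all drawn independently from known priors. It must point to a template that has high fidelity with the feature. We ask how many feature copies can replace a classical description of the feature when $K$ is fixed and the library is large. The shortfall in average fidelity is called the regret.

For uniformly distributed equatorial qubits and $M\to\infty$, put $\theta=\pi/(K+2)$. The optimal semiclassical regret is asymptotic to $\cos\theta/(4N)$. The optimal quantum regret is zero if $K\le2$ and $N\ge K$, and is asymptotic to $\frac12\tan\theta\,\sin3\theta\,\cos^{2N}2\theta$ if $K\ge3$. Regret $\varepsilon$ is reached quantumly with $N,M=O(\log(1/\varepsilon))$, whereas semiclassical matching needs $N=\Omega(1/\varepsilon)$ for every $M$.

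More generally, consider a compact real-analytic family of features with a smooth positive prior, complex tangent spaces of constant dimension, and a simple largest score eigenvalue. For $M\to\infty$ we identify the coefficient of $1/N$ in the quantum regret as a Cauchy–Riemann energy. We prove that the regret is exponentially small whenever this energy vanishes.

## I. Introduction

Pattern matching compares an input with stored examples. When the input and the examples are unknown quantum states, the quality of the match depends on how they are allowed to meet. There are three natural circumstances:

1. the machine is told the identity of the input;
2. it holds copies of the input, but input and templates are measured separately, with classical communication between the measurements;
3. it holds copies of the input and may measure everything jointly.

Sasaki, Carlini and Jozsa [1] treated an unknown input and known templates. Sasaki and Carlini [2] made the templates unknown too. They defined the *universal quantum matching machine* of case 3 for any number $M$ of templates, and studied the family

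$$|f\rangle=\tfrac1{\sqrt2}\big(|\!\uparrow\rangle+e^{if}|\!\downarrow\rangle\big),\qquad |g_i\rangle=\tfrac1{\sqrt2}\big(|\!\uparrow\rangle+e^{ig_i}|\!\downarrow\rangle\big) \tag{1}$$

with independent uniform phases. For two templates with one copy each, they found that this machine scores higher than a semiclassical one which first learns the templates.

Later optimality results mostly concern two classes, with the input promised to equal one of the templates [3–6]. In that setting, for pure qubits and one input copy, the quantum advantage disappears [5]. Swap-test procedures for many templates were given in Ref. [7].

The purpose of this paper is to answer the following question. *When the library of templates is large, how many copies of the input are as useful as its classical description?*

In the model (1), coming within $\varepsilon$ of the score of case 1 takes $\Theta(1/\varepsilon)$ copies semiclassically and $O(\log(1/\varepsilon))$ copies quantumly. The quantum machine also needs only $O(\log(1/\varepsilon))$ templates. For an unlimited library, Eqs. (11) and (23) give the sharp laws. Under the regularity assumptions (a)–(c) of Sec. II B, Eqs. (14) and (16) determine exactly which other families show such exponential convergence.

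We obtain these results by reducing matching to a problem of state conversion, on which the closest earlier results are the following.

- Transposing an arbitrary pure state costs an error of order $1/N$ [8,9].
- Li *et al.* [10] separated coherent from measure-and-prepare conversion through their dependence on the dimension.
- Yamaguchi *et al.* [11] found the conversion rates between orbits of compact Lie groups, with polynomially small error bounds.
- Kazi and Marvian [12] found the coefficient of $1/N$ for distilling qubit clocks.
- Special pure-state conversions can be done exactly by repeating a probabilistic step [12,13].

Our general result gives the coefficient of $1/N$ without any group symmetry. It also shows that, under (a)–(c), no rate lies between $1/N$ and exponential decay.

## II. Semiclassical matching machine

### A. The score as a state conversion problem

Let the feature $|f\rangle\in\mathbb C^d$ have prior $P$, and let each template have prior $Q$. All $M+1$ states are independent. We write $\hat f=|f\rangle\langle f|$ and $F=|f\rangle^{\otimes N}$. Constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $d$, $K$ and the priors. Define

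$$\sigma=\int\hat g^{\otimes K}dQ,\qquad w_f=\int\hat g^{\otimes K}|\langle f|g\rangle|^2dQ .$$

We work on the support of $\sigma$. Let $D$ be its dimension and $\sigma_{\min}$ the least eigenvalue of $\sigma$ there. A machine is a probability operator measure (POM) $\{\Pi_i\}_{i=1}^M$, and its average score is

$$\bar S=\int dP\sum_i\mathrm{Tr}\big[\Pi_i\,\big(\hat F\otimes\sigma^{\otimes(i-1)}\otimes w_f\otimes\sigma^{\otimes(M-i)}\big)\big]. \tag{2}$$

We call the machine *semiclassical* if every $\Pi_i$ is separable between the feature and the library. This includes the learning strategies of Ref. [2], with collective measurements on all the templates.

Introduce the normalized score operator

$$h_f=\big(\sigma^{-1/2}w_f\,\sigma^{-1/2}\big)^{\mathsf T},\qquad 0\le h_f\le1 .$$

Let $\lambda_f$ be its largest eigenvalue, and put $\Delta_f=\lambda_f-h_f$.

Given a machine, let $\Pi_i'$ be the expectation of $\Pi_i$ in the state $\sigma^{\otimes(M-1)}$ of the templates other than $i$. Identify the remaining template spaces and set $J=\sum_i\sigma^{1/2}\Pi_i'\sigma^{1/2}$. Then $J\ge0$, and its partial trace over the template is the identity. Hence $\Lambda(\rho)=\big(\mathrm{Tr}_{\rm feature}[J(\rho\otimes1)]\big)^{\mathsf T}$ is a channel, with Choi operator $J^{\mathsf T}$. Equation (2) becomes

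$$\bar S=\bar S^*-R(\Lambda),\qquad \bar S^*=\int\lambda_f\,dP,\qquad R(\Lambda)=\int\mathrm{Tr}\big[\Delta_f\Lambda(\hat F)\big]dP . \tag{3}$$

For a semiclassical machine $J$ is separable. Then $\Lambda(\rho)=\sum_a\mathrm{Tr}[\Gamma_a\rho]\,\tau_a$ is a measure-and-prepare channel with finitely many outcomes.

Conversely, let $\tau$ be a state, and test a template with the POM element $\sigma_{\min}\sigma^{-1/2}\tau^{\mathsf T}\sigma^{-1/2}$. The template passes with probability $\sigma_{\min}$. Given that it passes, its mean fidelity with $f$ is $\mathrm{Tr}[h_f\tau]$.

A machine that is told $f$ can therefore approach $\lambda_f$ as $M\to\infty$. It cannot do better, by Eq. (3) with a prior concentrated at $f$. Thus $\bar S^*$ is the ideal score of case 1, and we call $\bar S^*-\bar S$ the *regret*. Let $R_N^{\rm SC}$ and $R_N^{\rm QM}$ be the infimum of the regret over semiclassical and arbitrary machines, respectively, with $M$ unrestricted.

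To realize a given measure-and-prepare channel, assign a batch of templates to each $a$, and keep the label of one that passes the test for $\tau_a$. Then measure $\{\Gamma_a\}$ on the feature and announce the label kept for the outcome. The failure probability vanishes as $M\to\infty$. Hence

$$R_N^{\rm SC}=\min\{R(\Lambda):\Lambda\text{ is measure-and-prepare}\}, \tag{4}$$

and learning the templates first suffices to approach this value.

### B. The law $1/N$

Let $X$ be the manifold of feature states. We identify a tangent vector at $f$ with the vector $\xi\perp f$ for which $\partial_\xi\hat f=|\xi\rangle\langle f|+|f\rangle\langle\xi|$. The tangent space $\mathcal T_f$ is then a real subspace of $f^\perp$. Its largest complex subspace is $\mathcal H_f=\mathcal T_f\cap i\mathcal T_f$. We assume:

- **(a)** $X$ is a compact, connected, real-analytic submanifold of projective space, without boundary, and $P$ has a smooth positive density on it;
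- **(b)** $\nu=\dim_{\mathbb C}\mathcal H_f$ does not depend on $f$;
- **(c)** the eigenvalue $\lambda_f$ is simple for every $f\in X$.

Let $\psi_f$ be the corresponding unit eigenvector. The projector $\hat\psi_f$ is real analytic in $f$, and the nonzero eigenvalues of $\Delta_f$ are bounded away from zero.

We first derive an identity that holds for every channel. It adapts the integration by parts behind the van Trees inequality [14]. Put $\rho=\Lambda(\hat F)$, $r(f)=\mathrm{Tr}[\Delta_f\rho]$ and $R=R(\Lambda)$. The spectral gap gives $\|\rho-\hat\psi\|_1\le C\sqrt r$.

For a fixed smooth vector field $\partial$ on $X$, real or complex, define

$$\beta=(\partial\hat\psi)\psi,\qquad B=(\Delta\,\partial\hat\psi)^\dagger=|\psi\rangle\langle\beta|\Delta .$$

Since $\mathrm{Tr}[B\hat\psi]=0$, differentiation gives $\mathrm{Tr}[(\partial B)\hat\psi]=-\langle\beta|\Delta|\beta\rangle$. For the same reason $\mathrm{Tr}[B\rho]=O(\sqrt r)$, so integration by parts gives $\int\partial\,\mathrm{Tr}[B\rho]\,dP=O(\sqrt R)$. Expanding the derivative, we obtain

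$$\int\langle\beta|\Delta|\beta\rangle\,dP=\int\mathrm{Tr}[B\,\partial\rho]\,dP+O(\sqrt R). \tag{5}$$

Suppose that $\hat\psi_f$ is not constant. Choose a real field $\partial_\xi$ for which the left side is positive. Let $F_\xi$ be the sum of the $N$ vectors obtained from $F$ by replacing one factor by $\xi$, so that $\langle F_\xi|F_{\xi'}\rangle=N\langle\xi|\xi'\rangle$.

For a measure-and-prepare channel, $\rho=\sum_a\pi_a\tau_a$ with $\pi_a=\langle F|\Gamma_a|F\rangle$. The Cauchy–Schwarz inequality gives

$$|\partial_\xi\pi_a|^2\le4\pi_a\langle F_\xi|\Gamma_a|F_\xi\rangle,\qquad |\mathrm{Tr}[B\tau_a]|^2\le\langle\beta|\Delta|\beta\rangle\,\mathrm{Tr}[\Delta\tau_a].$$

Summing over $a$ yields $|\mathrm{Tr}[B\,\partial_\xi\rho]|\le C\sqrt{Nr}$. Equation (5) then forces $R\ge c/N$.

For the opposite bound, measure a fixed informationally complete POM on each of $n$ copies. Let $x$ be a point of $X$ nearest to the linear estimate of $\hat f$. By Hoeffding's inequality, $\delta=\|\hat x-\hat f\|$ satisfies

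$$\Pr(\delta>u)\le Ce^{-cnu^2}. \tag{6}$$

Preparing $\psi_x$ costs $\langle\psi_x|\Delta_f|\psi_x\rangle=O(\delta^2)$. Taking $n=N$, we conclude that *under (a)–(c), unless $\hat\psi_f$ is constant,*

$$c/N\le R_N^{\rm SC}\le C/N. \tag{7}$$

### C. Example: Equatorial qubits

For the family (1) we use occupation number bases. Then $F=\sum_k\sqrt{p_k}\,e^{ikf}|k\rangle$ with $p_k=2^{-N}\binom Nk$. In $h_f$ the binomial weights of the template cancel. Relabelling $m\to K-m$ undoes the transposition and leaves

$$h_f=\tfrac12+\tfrac14\big(e^{if}S_++e^{-if}S_+^\dagger\big),\qquad S_+=\sum_{m=0}^{K-1}|m+1\rangle\langle m| . \tag{8}$$

With $\theta=\pi/(K+2)$, the largest eigenvalue and its eigenvector are

$$\bar S^*=\tfrac12(1+\cos\theta),\qquad \psi_f=\sum_{m=0}^Ks_me^{imf}|m\rangle,\qquad s_m=\sqrt{\tfrac2{K+2}}\,\sin\big((m+1)\theta\big). \tag{9}$$

This sine profile is familiar from postselected phase estimation [15].

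For a measure-and-prepare channel, Eq. (3) reads

$$\bar S=\tfrac12+\tfrac12\,\mathrm{Re}\sum_a\mathrm{Tr}[\tau_aS_+]\sum_k\sqrt{p_kp_{k+1}}\,\langle k+1|\Gamma_a|k\rangle . \tag{10}$$

Here $|\mathrm{Tr}[\tau_aS_+]|\le\cos\theta$, and $\sum_a|\langle k+1|\Gamma_a|k\rangle|\le1$ by Cauchy–Schwarz. Both bounds are attained, with matching phases, by the optimal phase measurement [16]. That is, one measures in the Fourier basis with phases $f_a=2\pi a/(N+1)$ and prepares $\psi_{f_a}$. Therefore

$$R_N^{\rm SC}=\frac{\cos\theta}2\Big(1-\sum_{k=0}^{N-1}\sqrt{p_kp_{k+1}}\Big)\sim\frac{\cos\theta}{4N}. \tag{11}$$

The asymptotic form follows by expanding $\sqrt{p_{k+1}/p_k}$ to second order about $k=N/2$.

## III. Universal quantum matching machine

### A. Matching by port-based teleportation

We now show that every channel can be approached in Eq. (3). We use the theorem on port-based teleportation [17,18] in the following form. There are POMs $\{\Gamma_i\}_{i=1}^m$ on $\mathbb C^D\otimes(\mathbb C^D)^{\otimes m}$ such that the channels $\mathcal N_m$ defined by

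$$\mathrm{Tr}[O\,\mathcal N_m(\rho)]=D^{-m}\sum_i\mathrm{Tr}\big[\Gamma_i(\rho\otimes O_i^{\mathsf T})\big]$$

tend to the identity as $m\to\infty$. Here $O_i$ is $O$ acting on the $i$th of the $m$ factors.

Apply the filter $\sqrt{\sigma_{\min}}\,\sigma^{-1/2}$ to each template. It succeeds with probability $D\sigma_{\min}$. Conditional on success, it replaces $\sigma$ by $1/D$ and $w_f$ by $h_f^{\mathsf T}/D$ in Eq. (2).

Now apply any channel $\Lambda$ to the feature, and measure $\{\Gamma_i\}$ on its output together with $m$ surviving templates. The conditional score is $\int\mathrm{Tr}[h_f\,\mathcal N_m(\Lambda(\hat F))]\,dP$. Letting $M\to\infty$ and then $m\to\infty$, we find, for arbitrary priors,

$$R_N^{\rm QM}=\min\{R(\Lambda):\Lambda\text{ is a channel}\}. \tag{12}$$

### B. The coefficient of $1/N$

Assume (a)–(c). The differential $L_f(\xi)=(\partial_\xi\hat\psi)\psi$ is a real-linear map from $\mathcal T_f$ to $\psi_f^\perp$. On $\mathcal H_f$ it has the antilinear part $\bar L_f(\xi)=\frac12[L_f(\xi)+iL_f(i\xi)]$. For an orthonormal basis $\{\xi_j\}$ of $\mathcal H_f$, define the *Cauchy–Riemann energy* by

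$$E(f)=\sum_j\langle\bar L_f\xi_j|\Delta_f|\bar L_f\xi_j\rangle,\qquad \mathcal E=\int E(f)\,dP . \tag{13}$$

*Lower bound.* Local orthonormal frames and a partition of unity give finitely many smooth fields $\xi_j$ such that $\sum_j|\xi_j\rangle\langle\xi_j|$ is the projector onto $\mathcal H_f$. Their Gram matrix is at most $1$, and Eq. (13) remains valid for them.

Apply Eq. (5) to $\partial_j=\frac12(\partial_{\xi_j}+i\partial_{i\xi_j})$. Then $\beta_j=\bar L_f\xi_j$ and $\partial_j\hat F=|F\rangle\langle F_{\xi_j}|$. Let $V$ be a Stinespring isometry of $\Lambda$, and put $u_j=(\langle\psi|\otimes1)VF_{\xi_j}$. We have

$$\sum_j\mathrm{Tr}[B_j\partial_j\rho]=\Big\langle\sum_j\Delta^{1/2}\beta_j\otimes u_j\,\Big|\,(\Delta^{1/2}\otimes1)VF\Big\rangle .$$

The Gram matrix of the $u_j$ is at most $N$, so the left vector has squared norm at most $NE(f)$. The right vector has squared norm $r(f)$. Thus

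$$\mathcal E\le\sqrt{N\mathcal ER}+C\sqrt R,$$

and $\liminf NR_N^{\rm QM}\ge\mathcal E$.

*Upper bound.* As in Ref. [11], we estimate first and then convert. Spend $\lceil N^{3/4}\rceil$ copies on an estimate $x$ satisfying Eq. (6). Let $n$ copies remain, and write $F=|f\rangle^{\otimes n}$ for the rest of this subsection.

Let $A'$ be $\bar L_x$ composed with the orthogonal projection of $x^\perp$ onto $\mathcal H_x$. The map $L_x-A'$ on $\mathcal T_x$ is complex linear on $\mathcal T_x\cap i\mathcal T_x$. It therefore extends to a complex-linear map $A$ on $\mathcal T_x+i\mathcal T_x$, which we set to zero on the orthogonal complement. By (b) and compactness, $A$ and $A'$ are bounded uniformly in $x$.

For an orthonormal basis $\{e_j\}$ of $x^\perp$, set

$$t=\sum_j\big(Ae_j\otimes|x\rangle\langle e_j|+A'e_j\otimes|e_j\rangle\langle x|\big),\qquad T=\frac1n\sum_{l=1}^nt^{(l)},$$

where $t^{(l)}$ acts on copy $l$. The ranges of $A$ and $A'$ are orthogonal to $\psi_x$, so

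$$V=(\psi_x\otimes1+T)(1+T^\dagger T)^{-1/2}$$

is an isometry. Its first tensor factor is our output. We need three estimates.

First, the mean of $t$ in the state $f$ is the vector $\chi=(A+A')\xi$, where $\xi=(1-\hat x)\hat f|x\rangle$. Since $A+A'=L_x$ on $\mathcal T_x$, Taylor's theorem gives $\psi_x+\chi=\hat\psi_f\psi_x+O(\delta^2)$. Hence $\|\Delta_f^{1/2}(\psi_x+\chi)\|=O(\delta^2)$.

Second, let $T'=T-\chi\otimes1$. In the $l$th term of $T'F$, copy $l$ alone is orthogonal to $f$. The terms are therefore mutually orthogonal, and

$$\|(\Delta_f^{1/2}\otimes1)T'F\|^2=\tfrac1n\langle f|t^\dagger\big(\Delta_f\otimes(1-\hat f)\big)t|f\rangle=\tfrac1n\big(E(f)+O(\delta)\big).$$

The last equality holds exactly at $f=x$, and follows in general by Lipschitz continuity.

Third, $\|T'^\dagger T'F\|^2=O(n^{-2})$, because every term in which some copy occurs only once vanishes. The corresponding second moments are $O(1/n)$, and $\|\chi\|=O(\delta)$. It follows that

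$$\|VF-(\psi_x\otimes1+T)F\|\le\tfrac12\|T^\dagger TF\|=O(\delta^2+1/n).$$

Together these bound the square root of the conditional regret by $\sqrt{(E(f)+O(\delta))/n}+O(\delta^2+1/n)$. Take the $L^2$ norm over $f$ and $x$. By Eq. (6) the last term contributes $O(N^{-3/4})$. We have shown that *under (a)–(c),*

$$\lim_{N\to\infty}NR_N^{\rm QM}=\mathcal E. \tag{14}$$

### C. Exponential convergence when the energy vanishes

Suppose that $\mathcal E=0$. Then $L_f$ is complex linear on every $\mathcal H_f$. In affine coordinates, this says that the components of $\psi_f$ are CR functions.

We use the Severi–Tomassini theorem [19]: a real-analytic CR function on a real-analytic submanifold of $\mathbb C^n$ whose complex tangent spaces have constant dimension is locally the restriction of a holomorphic function. Near any $x\in X$ we may therefore write

$$f\propto x+z,\qquad \psi_f\propto\psi_x+\phi(z),\qquad \phi(z)=\sum_{\alpha\ne0}\phi_\alpha z^\alpha .$$

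Here $z\perp x$, $\phi_\alpha\perp\psi_x$, and the series converges near $z=0$. We construct the machine in three steps.

*Step 1: an auxiliary state that converts exactly.* Choose $b\ge1$ so large that $\sum_\alpha\|\phi_\alpha\|b^{-|\alpha|/2}\le\frac12$. In the Fock space $\bigoplus_k(x^\perp)^{\otimes k}$, define for $b|z|^2<1$

$$\omega_z=\bigoplus_{k\ge0}b^{k/2}z^{\otimes k},\qquad \langle\omega_{z'}|\omega_z\rangle=\frac1{1-bu},\qquad u=\langle z'|z\rangle .$$

Let $Z_j$ be $b^{-1/2}$ times the contraction of the first tensor factor with $\langle e_j|$. Then $\|Z_j\|=b^{-1/2}$ and $Z_j\omega_z=z_j\omega_z$. With any fixed ordering of the factors, $\Phi=\sum_\alpha\phi_\alpha\otimes Z^\alpha$ satisfies $\|\Phi\|\le\frac12$ and $\Phi\omega_z=\phi(z)\otimes\omega_z$.

We normalize in the manner of Agler's hereditary calculus [20]. The equation

$$Y+\Phi^\dagger(1\otimes Y)\Phi=1$$

has a Hermitian solution given by a Neumann series, with $\|Y-1\|\le\frac13$. Thus $Y>0$, and $(1\otimes Y^{1/2})(\psi_x\otimes1+\Phi)$ is an isometry. It sends $\omega_z$ to the product vector $(\psi_x+\phi(z))\otimes Y^{1/2}\omega_z$. So one copy of $\omega_z$ gives one exact copy of $\psi_f$.

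*Step 2: preparing linearly many auxiliary states.* Take $n$ feature copies, put $m=\lfloor n/(16b)\rfloor$, and expand

$$(1+u)^n(1-bu)^m=\sum_kc_ku^k .$$

Taking the logarithmic derivative gives the Krawtchouk recurrence

$$(k+1)c_{k+1}=[n-bm+(b-1)k]\,c_k-b(n+m-k+1)\,c_{k-1}. \tag{15}$$

We claim that $(k+1)c_{k+1}\ge\frac n2c_k>0$ for $0\le k\le m$. This holds at $k=0$. If it holds at $k-1$, the subtracted term in Eq. (15) is at most $4bkc_k\le\frac n4c_k$. The first term is at least $\frac{3n}4c_k$, which proves the claim.

We may thus define $\eta_z=\bigoplus_{k\le m}\sqrt{c_k}\,z^{\otimes k}$. The families $(x+z)^{\otimes n}$ and $\omega_z^{\otimes m}\otimes\eta_z$ have inner products

$$(1+u)^n\qquad\text{and}\qquad(1-bu)^{-m}\sum_{k\le m}c_ku^k,$$

which agree through order $u^m$. In each family, components of different degree in $z$ are orthogonal. Hence an isometry independent of $z$ maps the truncation of the first family at degree $m$ to that of the second. Extend this isometry to a channel.

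Both series have nonnegative coefficients and are at most $5^n$ at $u=1/(2b)$. For $2b|z|^2\le1$, each discarded tail therefore has squared norm at most $5^n(2b|z|^2)^{m+1}$. Since $m+1>n/(16b)$, this is at most $e^{-2n}$ on a ball whose radius does not depend on $n$. Both vectors have norm at least $1$. Combining with Step 1, we obtain $\hat\psi_f^{\otimes m}$ with error $O(e^{-n})$ in trace norm on this ball.

*Step 3: selecting a template.* Cover $X$ by finitely many such balls. By Eq. (6), half of the feature copies suffice to choose a ball containing $f$, except with probability $Ce^{-cN}$. The other half then gives $\lfloor cN\rfloor$ copies of $\psi_f$, with total error $Ce^{-cN}$.

Pair these copies with distinct templates. Test each pair with the projector onto

$$\Omega=\sqrt{q_*}\,(1\otimes\sigma^{-1/2})\sum_{a=1}^D|a,a\rangle,\qquad q_*=1/\mathrm{Tr}\,\sigma^{-1}.$$

We have $\langle\Omega|\hat\psi_f\otimes\sigma|\Omega\rangle=q_*$ and $\langle\Omega|\hat\psi_f\otimes w_f|\Omega\rangle=q_*\lambda_f$. With exact copies, the tests therefore succeed independently with probability $q_*$, and a successful template has mean fidelity $\lambda_f$. The machine announces the first success.

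We conclude that *under (a)–(c), if $\mathcal E=0$, then for all $N$ and $M$ there is a machine with*

$$\bar S^*-\bar S\le Ce^{-cN}+(1-q_*)^M . \tag{16}$$

In particular this holds whenever $\nu=0$, as it does for the family (1).

When $D\ge2$, logarithmically many templates are also necessary. Fix $f$ and put $\Pi_i''=(\sigma^{1/2})^{\otimes M}\langle F|\Pi_i|F\rangle(\sigma^{1/2})^{\otimes M}$. These operators sum to $\sigma^{\otimes M}$. With $O=1-\hat\psi_f^{\mathsf T}$, we get

$$r(f)\ge c\sum_i\mathrm{Tr}[\Pi_i''O_i]\ge c\sum_i\mathrm{Tr}[\Pi_i''O^{\otimes M}]\ge c\,\sigma_{\min}^M .$$

### D. Example: Uniformly distributed templates

Let $Q$ be the unitarily invariant prior on $\mathbb C^d$, and let $X$ have positive dimension and satisfy (a) and (b). The moments of $Q$ are normalized symmetric projectors. This gives

$$h_f=\frac{1+\hat n}{K+d},$$

where $\hat n$ counts the factors in the complex conjugate state $\bar f$.

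Thus (c) holds and $\psi_f=\bar f^{\otimes K}$. The differential is antilinear, with $\|L_f\xi\|^2=K\|\xi\|^2$. Its range lies in the eigenspace of $\Delta_f$ with eigenvalue $1/(K+d)$. Hence

$$\mathcal E=\frac{K\nu}{K+d}. \tag{17}$$

Each complex tangent direction of the feature family costs the same amount, and the other directions cost nothing at order $1/N$. For the whole Bloch sphere with $K=1$, Eq. (17) gives $\mathcal E=1/3$. This agrees with the value $1/[3(N+2)]$ obtained from Eq. (12) and the optimal universal NOT gate [8].

For real states, equatorial qudits and closed analytic curves, $\nu=0$. The quantum regret is then exponentially small, while the semiclassical regret obeys Eq. (7).

### E. Example: Equatorial qubits with arbitrary $K$

We return to the family (1). For $K\le2$ the weights $s_m^2$ in Eq. (9) are binomial, so $\psi_f=|f\rangle^{\otimes K}$. Equation (12) gives $R_N^{\rm QM}=0$ for $N\ge K$.

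For $K=1$ the machine of Step 3 is especially simple. It pairs feature copies with templates, makes Bell measurements, and announces the first pair found in $(|\!\uparrow\downarrow\rangle+|\!\downarrow\uparrow\rangle)/\sqrt2$.

From now on let $K\ge3$, and write $\Delta=\Delta_0$. For Kraus operators $V_\alpha$, define vectors $a_{\alpha,t}$ with components $\sqrt{p_{t+m}}\,\langle m|V_\alpha|t+m\rangle$. Averaging over $f$ gives $R=\sum_{\alpha,t}\langle a_{\alpha,t}|\Delta|a_{\alpha,t}\rangle$.

The off-diagonal entries of $\Delta$ are nonpositive. By Cauchy–Schwarz, passing to $a_{t,m}=(\sum_\alpha|a_{\alpha,t,m}|^2)^{1/2}$ cannot increase $R$. Conversely, any real array with the constraint below defines a channel, with one Kraus operator for each $t$. Therefore

$$R_N^{\rm QM}=\min\Big\{\sum_t\langle a_t|\Delta|a_t\rangle:\ a_t\in\mathbb R^{K+1},\ \sum_{t+m=k}a_{t,m}^2=p_k\ \text{ for all }k\in\mathbb Z\Big\}. \tag{18}$$

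Zero regret would require $p$ to be a mixture of shifts of $(s_m^2)$, which is the conversion criterion of Gour and Spekkens [21]. We shall measure how far this criterion is from holding.

We write $p(z)=\sum_kp_kz^k=((1+z)/2)^N$, and likewise for other sequences. Let $W(z)=\sum_ms_m^2z^m$. Since $s_m^2=[1-\cos(2(m+1)\theta)]/(K+2)$, the polynomial $W$ vanishes at $e^{2ij\theta}$ for $j=2,\dots,K$. Its first and last coefficients agree, so its one remaining zero is $-1$. Only $-1$ can be a double zero.

The zeros nearest to $1$ are $\zeta=e^{4i\theta}$ and $\bar\zeta$. Write

$$p(\zeta)=\mu e^{i\varphi},\qquad \mu=\cos^N2\theta .$$

Let $v_m=\zeta^ms_m$. We need a solution of $\Delta y=v$. Define $(\epsilon_l)_m=e^{il(m+1)\theta}$, so that $v=C_0(\epsilon_5-\epsilon_3)$ with $|C_0|^2=1/[2(K+2)]$. For odd $l$, the sequence $\epsilon_l-\epsilon_1$ vanishes at $m=-1$ and $m=K+1$. Hence $\Delta(\epsilon_l-\epsilon_1)=\epsilon_l/\alpha_l$ for $l=3,5$, where $\alpha_l=2/(\cos\theta-\cos l\theta)$. We take

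$$y=C_0\big[\alpha_5(\epsilon_5-\epsilon_1)-\alpha_3(\epsilon_3-\epsilon_1)\big].$$

The sequences $\epsilon_1,\epsilon_3,\epsilon_5$ are orthogonal on $-1\le m\le K$, so

$$\kappa\equiv\langle y|v\rangle=\frac{\alpha_3+\alpha_5}2=\frac{\cos\theta}{\sin\theta\,\sin3\theta}. \tag{19}$$

The real vectors $y_t=\mathrm{Re}(e^{-i\varphi}\zeta^ty)$ then satisfy

$$\langle y_t|\Delta|y_t\rangle=\tfrac12\kappa+\tfrac12\,\mathrm{Re}\big(e^{-2i\varphi}\zeta^{2t}\,y^{\mathsf T}\Delta y\big). \tag{20}$$

*Upper bound.* Put $n=N-K$, $b_t=2^{-n}\binom nt$ and $\gamma=\mu/\kappa$. We seek $q_t>0$ such that

$$a_t=\sqrt{q_t}\,s+\gamma\,\frac{b_t}{\sqrt{q_t}}\,y_t,\qquad0\le t\le n, \tag{21}$$

nearly satisfies the constraint in Eq. (18). The cross terms contribute $d_k=2\gamma\sum_{t+m=k}b_ts_m(y_t)_m$ to that constraint. Since $b_{k-m}\le2^Kp_k$ for $0\le m\le K$, we have $d_k=O(\gamma p_k)$. Writing $y^{(m)}$ for the components of $y$,

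$$d(z)=\gamma e^{i\varphi}\,b(z\bar\zeta)\sum_ms_m\overline{y^{(m)}}z^m+\gamma e^{-i\varphi}\,b(z\zeta)\sum_ms_my^{(m)}z^m .$$

At $z=\zeta$ the first term equals $p(\zeta)$, and at $z=\bar\zeta$ the second equals $p(\bar\zeta)$. At any fixed point of the unit circle other than $1$, the polynomial $b$ and its derivative are exponentially small. At the remaining zeros of $W$ we have $|1+z|/2<\cos2\theta$. Consequently there is $\varrho<1$ such that $p-d$ is $O(\gamma\varrho^N)$ at every zero of $W$, as is its derivative at $-1$.

Hermite interpolation now gives a real polynomial $e(z)$, equal to $z^{\lfloor N/2\rfloor}$ times a polynomial of degree less than $K$, such that $W$ divides $p-d-e$. Its coefficients are $O(N\gamma\varrho^N)$. They lie where $p_k\ge cN^{-1/2}$, so $e_k=o(\gamma)p_k$ uniformly in $k$. Define $q(z)=(p-d-e)/W$, a polynomial of degree at most $n$.

To prove that $q_t>0$, write $p/W=bG$ with $G(z)=((1+z)/2)^K/W(z)$. The function $G$ is a constant plus a linear combination of terms $1/(1-\xi z)$ with $|\xi|=1$ and $\xi\ne1$. Let $t\le n/2$, and put $r_k=b_{k-1}/b_k=k/(n-k+1)$. Summation by parts gives

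$$\sum_{k\le t}\xi^{t-k}b_k=\frac{b_t}{1-\xi r_t}+\sum_{k<t}\xi^{t-k}b_k\Big(\frac1{1-\xi r_k}-\frac1{1-\xi r_{k+1}}\Big).$$

Each bracket is $O(1/N)$. The ratio $\sum_{k\le t}b_k/b_t$ increases with $t$, so it is at most $1/b_{\lfloor n/2\rfloor}=O(\sqrt N)$.

The Taylor coefficients of $1/W$ up to order $N$ are $O(N)$, and $p_k\le b_t$ for $k\le t$. Thus $(d+e)/W$ contributes only $O(N^2\gamma b_t)$ to $q_t$. We obtain

$$q_t=b_t\big[G(r_t)+O(N^{-1/2})\big],\qquad t\le n/2. \tag{22}$$

The sequences $p$, $b$ and $(s_m^2)$ are symmetric, so reversing all the polynomials gives the same estimate for $q_{n-t}$.

The function $G$ is positive on $[0,1]$, and $G(1)=1$. For large $N$, therefore, $q_t/b_t$ lies between two positive constants, and it tends to $1$ when $t/n\to\frac12$. By the law of large numbers, $\sum_t|b_t^2/q_t-b_t|\to0$.

The array (21) satisfies

$$\sum_{t+m=k}a_{t,m}^2=p_k-e_k+O(\gamma^2p_k)=p_k\big(1+o(\gamma)\big).$$

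Rescaling the entries with $t+m=k$ restores the constraint exactly, and changes the array by $o(\gamma)$ in Euclidean norm. Using $\Delta s=0$, Eq. (20) and $b(\zeta^2)\to0$, we get

$$R_N^{\rm QM}\le\tfrac12\gamma^2\kappa\,(1+o(1))=\frac{\mu^2}{2\kappa}(1+o(1)).$$

*Lower bound.* Take a minimizer in Eq. (18), with value $R$. It is supported on $-K\le t\le N$. Write $a_t=c_ts+a_t'$ with $a_t'\perp s$. Then $\sum_tc_t^2\le1$ and $\sum_t\|a_t'\|^2=O(R)$.

Evaluate the generating function of the constraint at $\zeta$. Since $W(\zeta)=0$ and $v^{\mathsf T}a_t'=y^{\mathsf T}\Delta a_t$,

$$\mu=2\sum_tc_t\langle y_t|\Delta|a_t\rangle+O(R)\le2\sqrt R\,\Big(\sum_tc_t^2\langle y_t|\Delta|y_t\rangle\Big)^{1/2}+O(R).$$

It remains to remove the oscillating term of Eq. (20). Let $U(z)=\sum_tc_t^2z^t$. The absolute values of the coefficients of $p-UW$ sum to $O(\sqrt R)$. Let $l\in\{0,1,2\}$ be the order of vanishing of $W$ at $\zeta^2$. Differentiating $l$ times gives

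$$U(\zeta^2)\,W^{(l)}(\zeta^2)=p^{(l)}(\zeta^2)+O(N^2\sqrt R).$$

The right side tends to zero, because $\zeta^2\ne1$ and $R=O(\mu^2)$. Hence $U(\zeta^2)\to0$, and $\mu\le\sqrt{(2\kappa+o(1))R}$.

The two bounds agree. *For the family (1) and each fixed $K\ge3$,*

$$R_N^{\rm QM}\sim\tfrac12\tan\theta\,\sin3\theta\,\cos^{2N}2\theta,\qquad\theta=\frac\pi{K+2}. \tag{23}$$

For $K=3$ the right side is about $0.345\times0.0955^N$. The leading semiclassical term in Eq. (11) is about $0.202/N$.

## IV. Concluding remarks

With an unlimited library, the universal quantum matching machine can realize any channel on the feature, while a semiclassical machine realizes exactly the measure-and-prepare channels. In the model of Sasaki and Carlini this gives an exponential separation in the number of feature copies. For fixed $K\ge3$, regret $\varepsilon$ requires, and is reached with, $\Theta(\log(1/\varepsilon))$ feature copies and templates. A semiclassical machine needs $\Theta(1/\varepsilon)$ feature copies even with an unlimited library.

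The reason is geometric. Under (a)–(c), a semiclassical machine pays at order $1/N$ whenever $\psi_f$ varies at all. A quantum machine pays at that order only for antiholomorphic variation along complex tangent directions, and the equator has no such directions.

Several questions remain. The sharp formulas take $M\to\infty$ at fixed $K$ and $d$, and we have not optimized the exponents in the finite-library bound (16). If $\lambda_f$ is degenerate, the machine may choose among eigenvectors, and one would like to know when a Cauchy–Riemann choice exists. Finally, we have counted copies only. The circuit complexity of the general construction in Sec. III C is open.
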